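\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathsf{DualGap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\name}{\textsf{SIP}}
\newcommand{\vmg}{\textsf{VMG}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tnu}{\widetilde{\nu}}
\newcommand{\tO}{\widetilde{O}}

\title{Explore without Correlation: Polynomial-Time Last-Iterate Learning\\
of Zero-Sum Markov Games with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

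\begin{document}
\maketitle

\begin{abstract}
The value-incentivized solver \vmg{} learns equilibria under function approximation, and in zero-sum games its players act independently. Its guarantee, however, is for one policy pair, while it explores with others that may stay far from equilibrium. We ask whether the pair that is scored can be the only pair that is played, in every round and in polynomial time. Existing optimistic methods either solve a PPAD-hard problem or correlate the players' actions, and they control the duality gap only on average over rounds. We answer the question affirmatively. In zero-sum linear mixture Markov games with dimension $d$ and horizon $H$, our algorithm \name{} executes independent policies whose duality gap is $\tO(dH^3/\sqrt t)$ in every episode $t$. In linear matrix games the gap is $\tO(d/\sqrt t)$. Both rates are optimal in $d$ and $t$ up to logarithms and do not depend on the numbers of states and actions. The only games solved are zero-sum matrix games. The main idea is to play the marginals of a correlated policy and to track the likelihood ratio between correlated and independent play. Neither player can raise this ratio in expectation, so it can serve as a budget for inexact play.
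\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A self-play algorithm for an unknown zero-sum game has two tasks. It must produce policies that are hard to exploit, and it must collect the data that certify them. The \vmg{} algorithm of \citet{yang2025} gives these tasks to different policies. In round $t$ it is scored on the duality gap of an estimated equilibrium $(\mu_t,\nu_t)$, and it explores with the best-response pairs $(\tmu_t,\nu_t)$ and $(\mu_t,\tnu_t)$. The players randomize independently, and the regret scales with the feature dimension instead of the size of the game.

The exploring pairs are played but never scored, and they need not approach equilibrium. Take the known, unregularized game whose payoff is the $2\times2$ identity matrix, and break ties toward pure strategies. The regret of \vmg{} is zero, yet every pair it executes has duality gap $1/2$. This matters when the policies are deployed during learning, since they can then be exploited in any round.

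Removing the separation raises two difficulties. The first is computational. A single pair that explores enough to certify itself is usually obtained as a Nash equilibrium of a \emph{general-sum} game, built from upper and lower confidence bounds \citep{bai2020}. Finding such an equilibrium is PPAD-hard. The tractable substitute is a coarse correlated equilibrium (CCE) \citep{xie2020}, but it explores only if the players correlate their actions. Playing its marginals independently can lose a constant factor in visitation probability at each of the $H$ steps. The second difficulty is that optimistic policies are good on average, but not in every round \citep{liu2024uli}. This leads to our question:
\begin{center}
\emph{Can independent players learn a zero-sum Markov game with function approximation,\\ in polynomial time, while every pair they play is within $\tO(t^{-1/2})$ of equilibrium?}
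\end{center}

\subsection{Contribution}

We show that they can, with an algorithm called \name{} (\emph{\textbf{S}elf-certifying \textbf{I}ndependent \textbf{P}lay}). It plays one pair per round. The players observe each other's past actions, but they need no communication and no shared randomness.
\begin{itemize}
\item For linear matrix games, with or without KL regularization, every played pair has duality gap $\tO(d/\sqrt t)$ (Theorem~\ref{thm:matrix}). The key step replaces the general-sum game by a sequence of zero-sum games, in which the uncertainty of each entry is paid out with a delay.
\item For zero-sum linear mixture Markov games, every played pair has duality gap $\tO(dH^3/\sqrt t)$ against all history-dependent deviations (Theorem~\ref{thm:markov}). No reachability or coverage condition is needed. The key step is a likelihood-ratio budget, which keeps the loss from independent play polynomial in $H$.
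\end{itemize}
To our knowledge, these are the first polynomial-time $t^{-1/2}$ last-iterate guarantees for independent play whose constants involve only the feature dimension and the horizon. For Markov games, the best published polynomial-time bound that we know for independently executed policies is $\tO(T^{2/3})$ on the \emph{cumulative} gap, in the tabular case \citep{bai2020}.

Three limitations should be noted. Unlike \vmg, our algorithm uses confidence widths. In Markov games its policies are not Markov: each remembers one private coin and one number computed from the current episode. Finally, our dependence on $H$ exceeds the known lower bound by a factor $H^{3/2}$.

\subsection{Related work}

\paragraph{Regret in zero-sum Markov games.}
\citet{bai2020} obtain cumulative gap $\tO(\sqrt T)$ with independent policies and a general-sum Nash oracle. CCE backups remove the oracle at the price of correlated play, in tabular \citep{liu2021}, linear \citep{xie2020,li2026} and linear mixture games \citep{chen2022}. \citet{loftin2021} and \citet{yang2025} explore with policies other than those they evaluate. None of these results bounds the gap of the executed pair in each episode.

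\paragraph{Last-iterate guarantees.}
\citet{liu2024uli} study guarantees for every round in bandits and single-agent RL. For tabular matrix games with observed actions, \citet{hait2026} prove the rate $t^{-1/2}$, and \citet{zhang2026a} obtains the minimax dependence on the number of actions. These bounds grow polynomially with the number of actions; for unstructured matrices the latter is sharper than ours. Slower rates are known without observed actions, for matrix games \citep{fiegel2026} and Markov games \citep{cai2023}. \citet{zhang2026b} treats Markov games under a hitting-time assumption.

\paragraph{Origins of the tools.}
We estimate transitions by value-targeted regression \citep{ayoub2020}. Mixing an exploring policy with a safe one is familiar from conservative exploration \citep{yang2022}. Our delayed offsets telescope in the way that predictions do in optimistic online learning \citep{rakhlin2013}. They produce short mixtures of product distributions, as in the sparse equilibria of \citet{foster2023}. We shorten these mixtures by a form of necklace splitting \citep{alon1987}, proved by the rounding method of \citet{beck1981}. The likelihood-ratio budget is related in spirit to jointly controlled lotteries \citep{aumann1995} and to the risk budgets of \citet{ganzfried2015}.

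\subsection{Paper organization and notation}

Section~\ref{sec:matrix} treats matrix games, Section~\ref{sec:markov} treats Markov games, and Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\Delta^n$ for the probability simplex, $\one$ for the all-ones vector, and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The map $\clip_{[a,b]}$ projects onto $[a,b]$, and $[x]_+=\max\{x,0\}$. For matrices, these maps, minima and inequalities are entrywise, and $\|X\|_\infty$ is the largest absolute entry. The notation $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ also hides logarithms.

\section{Two-Player Zero-Sum Matrix Games}\label{sec:matrix}

\subsection{Problem setting}

\paragraph{The game.}
Following \citet{yang2025}, fix $\beta\ge0$ and reference policies with full support. For a payoff matrix $A\in\R^{m\times n}$, let
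\[
f^{\mu,\nu}(A)=\mu^\top A\nu-\beta\,\mathsf{KL}(\mu\|\mu_{\mathsf{ref}})+\beta\,\mathsf{KL}(\nu\|\nu_{\mathsf{ref}}),\qquad \mu\in\Delta^m,\ \nu\in\Delta^n .
\]
Write $f^{\star,\nu}=\max_\mu f^{\mu,\nu}$ and $f^{\mu,\star}=\min_\nu f^{\mu,\nu}$. A pair is a \emph{$\zeta$-saddle point} of a matrix $A'$ if $f^{\star,\nu}(A')-f^{\mu,\star}(A')\le\zeta$. For the true matrix $A\in[0,1]^{m\times n}$, set
\[
\gap(\mu,\nu)=f^{\star,\nu}(A)-f^{\mu,\star}(A).
\]
This function is jointly convex in $(\mu,\nu)$.

\paragraph{Goal: a small gap in every round.}
In round $t$ the players choose $(\mu_t,\nu_t)$ and draw $i_t\sim\mu_t$ and $j_t\sim\nu_t$ independently. Both observe $(i_t,j_t)$ and $\widehat A_t=A(i_t,j_t)+\xi_t$. No other data are collected. We want $\gap(\mu_t,\nu_t)$ to be small for all $t\in[T]$.

\subsection{Algorithm development}

Suppose we know that $M\le A\le M+W$, where $W\in[0,1]^{m\times n}$. We seek a pair whose gap is small for every such $A$, unless the pair itself often samples entries with large $W$.

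\paragraph{Delayed offsets.}
To be safe against $M+W$, the min-player must allow row $i$ an extra payoff $(W\nu)_i$. If this payoff is computed from \emph{earlier} iterates, it is a constant added to the row, and the game stays zero-sum. We let each entry accumulate its extra payoff and release it at rate $W_{ij}$. Starting from $y^1=0\in\R^{m\times n}$, for $q=1,2,\dots$ compute
\begin{equation}\label{eq:ledger}
\begin{aligned}
&c^q_i=\textstyle\sum_j W_{ij}\,y^q_{ij},\\
&(\mu^q,\nu^q)=\text{a $(1/T)$-saddle point of } M+c^q\one^\top,\\
&y^{q+1}_{ij}=(1-W_{ij})\,y^q_{ij}+W_{ij}\,\nu^q_j .
\end{aligned}
\end{equation}
Let $B=2+\log T$. Stop at the first $k$ with $\sum_{q\le k}\langle\mu^q,c^q\rangle\ge B$, or at $k=T$ if that comes first. Return
\begin{equation}\label{eq:ledger-out}
\tmu=\frac1k\sum_{q\le k}\mu^q,\qquad \tnu=\frac1k\sum_{q\le k}\nu^q,\qquad w=\frac{3B}{k}.
\end{equation}

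\begin{lm}[Self-certifying pair]\label{lm:ledger}
The output \eqref{eq:ledger-out} satisfies
\[
f^{\star,\tnu}(M+W)-f^{\tmu,\star}(M)\le w
\qquad\text{and}\qquad
w^2\le 9B\sum_{i,j}\tmu_i\tnu_jW_{ij}^2+\frac{9B^2}{T^2}.
\]
\end{lm}

\paragraph{Mixing with the best pair so far.}
The certificate $w_t$ of round $t$ may be large. Let $t^\circ$ be the first minimizer of $w_\tau$ over $\tau\le t$, and let $\eta_t=w_{t^\circ}/w_t$, with $0/0=1$. The players use
\begin{equation}\label{eq:mix}
\mu_t=\eta_t\tmu_t+(1-\eta_t)\tmu_{t^\circ},\qquad
\nu_t=\eta_t\tnu_t+(1-\eta_t)\tnu_{t^\circ}.
\end{equation}
Since they mix independently, the new pair is played with probability only $\eta_t^2$. This suffices, because the information in Lemma~\ref{lm:ledger} is quadratic in $w_t$. Algorithm~\ref{alg:matrix} gives the full procedure for a feature map $\phi$.

\begin{algorithm}[ht]
\caption{\name{} for matrix games}\label{alg:matrix}
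\begin{algorithmic}[1]
\STATE \textbf{Input:} number of rounds $T$, confidence radius $\kappa$.
\FOR{$t=1,\dots,T$}
\STATE With $\phi_\tau=\phi(i_\tau,j_\tau)$, let $\Lambda_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$ and $\omega_t=\Lambda_t^{-1}\sum_{\tau<t}\phi_\tau\widehat A_\tau$.
\STATE Entrywise, let $u_t=\kappa\|\phi\|_{\Lambda_t^{-1}}$, $M_t=\clip_{[0,1]}(\phi^\top\omega_t-u_t)$ and $W_t=\min\{1,2u_t\}$.
\STATE Compute $(\tmu_t,\tnu_t,w_t)$ from $(M_t,W_t)$ by \eqref{eq:ledger} and \eqref{eq:ledger-out}.
\STATE Play the pair \eqref{eq:mix} and observe $(i_t,j_t,\widehat A_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}

We use the assumptions of \citet{yang2025}, with payoffs and noise normalized.

\begin{asmp}[Linear payoffs]\label{asmp:matrix}
We have $A(i,j)=\phi(i,j)^\top\omega^\star\in[0,1]$, where $\phi(i,j)\in\R^d$ is known, $\|\phi(i,j)\|_2\le1$ and $\|\omega^\star\|_2\le\sqrt d$. Given the past and $(i_t,j_t)$, the noise $\xi_t$ has mean zero and is $1$-sub-Gaussian.
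\end{asmp}

\begin{thm}\label{thm:matrix}
Let Assumption~\ref{asmp:matrix} hold, let $\beta\ge0$ and $\delta\in(0,1)$, and set $\kappa=\sqrt d+\sqrt{d\log(1+T)+2\log(2/\delta)}$. With probability at least $1-\delta$, Algorithm~\ref{alg:matrix} satisfies
\[
\forall t\in[T]:\qquad \gap(\mu_t,\nu_t)=O\!\left(\frac{d\,\log^{3/2}(2T/\delta)}{\sqrt t}\right).
\]
Each round computes at most $T$ saddle points to accuracy $1/T$, and uses $\mathrm{poly}(m,n,d,T)$ further arithmetic operations.
\end{thm}

The proof is in Appendix~\ref{app:matrix}. Summing over $t$ recovers the $\tO(d\sqrt T)$ regret of \vmg, now for the pairs that generate the data. For $n=1$ and $\beta=0$ this sum is the regret of a linear bandit. The $\Omega(d\sqrt T)$ lower bound of \citet{dani2008} therefore shows that, for unrestricted $m$, the rate is optimal up to logarithms.

\section{Two-Player Zero-Sum Markov Games}\label{sec:markov}

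\subsection{Problem setting}

\paragraph{The game.}
The state space $\gS$ is finite, the action sets are $[m]$ and $[n]$, and the horizon is $H$. An episode starts at $s_1\sim\rho$. At step $h$ the players choose $(i_h,j_h)$, the min-player pays $r_h(s_h,i_h,j_h)\in[0,1]$ to the max-player, and $s_{h+1}\sim\PP_h(\cdot|s_h,i_h,j_h)$. As in \citet{yang2025}, $\rho$ and $r$ are known and $\PP$ is unknown. There is no regularization in this section. For $F:\gS\to\R$, write $\PP_hF(s,i,j)=\sum_{s'}\PP_h(s'|s,i,j)F(s')$.

\paragraph{Policies and goal.}
A policy maps the states and action pairs seen so far in the episode to a distribution over the player's own actions. A convex combination of two policies means that the player selects one of them by a private coin when the episode starts. The two players always randomize independently. Let $V^{\mu,\nu}(\rho)$ be the expected total reward, and define
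\[
\gap(\mu,\nu)=\sup_{\mu'}V^{\mu',\nu}(\rho)-\inf_{\nu'}V^{\mu,\nu'}(\rho),
\]
where $\mu'$ and $\nu'$ range over all policies. This function is again jointly convex. In episode $t$ the players execute one pair $(\mu_t,\nu_t)$ and observe its trajectory. We want its gap to be small for every $t$.

\subsection{Algorithm development}

Lemma~\ref{lm:ledger} loses more than a constant factor, so applying it at every step would cost a factor exponential in $H$. We use a stage solver that loses only $1+1/H$. It outputs a \emph{correlated} distribution, whose amount of correlation can be chosen after the values have been fixed. Throughout, let
\begin{equation}\label{eq:params}
L=\lceil\log_2(2T)\rceil,\qquad D=3H^2,\qquad \gamma=1+1/H,\qquad \Gamma=44HL^2 .
\end{equation}
The index $l$ ranges over the \emph{levels} $0,\dots,L-1$.

\begin{lm}[Stage solver]\label{lm:stage}
Let $M\in[0,H]^{m\times n}$, let $0\le X_l\le D2^{-l}$ be $m\times n$ matrices, and let $X=\sum_lX_l$. By solving $2^L$ zero-sum matrix games to accuracy $D2^{-L}$, one obtains numbers $v\in[0,H]$ and $x_l\in[0,\gamma\|X_l\|_\infty]$ with the following property. For every level $l$ and every $k\in\{1,2,\dots\}\cup\{\infty\}$, one can compute in $\mathrm{poly}(m,n,2^L)$ further operations a distribution $\pi$ on $[m]\times[n]$, with marginals $\mu$ and $\nu$, such that
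\begin{align}
\min_j\,(\mu^\top M)_j&\ge v-\Gamma D2^{-l}/k,\label{eq:a}\\
\max_i\,((M+X)\nu)_i&\le v+\textstyle\sum_{l'}x_{l'}+5LD2^{-L}+\Gamma D2^{-l}/k,\label{eq:b}\\
\textstyle\sum_{i,j}\pi(i,j)X_l(i,j)&\ge x_l/\gamma,\label{eq:c}\\
\pi(i,j)&\le\min\{k,2^L\}\,\mu_i\nu_j\qquad\text{for all }i,j.\label{eq:d}
\end{align}
\end{lm}

The parameter $k$ trades the accuracy in \eqref{eq:a} and \eqref{eq:b} against the correlation in \eqref{eq:d}. The numbers $v$ and $x_l$ do not depend on $k$, so they can be computed by backward induction over states alone.

\paragraph{Backward induction.}
We compute a pessimistic value $V_h$ and, for each level, a function $x_{l,h}$. The latter measures the uncertainty of size about $H2^{-l}$ that lies ahead. All these functions vanish at $h=H+1$.

At step $h$, suppose we have estimates $\widehat\PP_hV_{h+1}$ and $\widehat\PP_hx_{l,h+1}$, with nonnegative widths $u_h^V$ and $u_{l,h}$. All are functions of $(s,i,j)$. We call them \emph{valid} if, for all $h$ and $l$,
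\begin{equation}\label{eq:valid}
|\widehat\PP_hV_{h+1}-\PP_hV_{h+1}|\le u^V_h,\qquad
|\widehat\PP_hx_{l,h+1}-\PP_hx_{l,h+1}|\le u_{l,h}.
\end{equation}
Define
\begin{equation}\label{eq:backup}
\begin{aligned}
U_h&=\min\Big\{H,\ 2u^V_h+2\textstyle\sum_lu_{l,h}\Big\},\\
U_{l,h}&=U_h\cdot\mathbb{I}\{H2^{-l-1}<U_h\le H2^{-l}\},\\
M_h&=\clip_{[0,H]}\big(r_h+\widehat\PP_hV_{h+1}-u^V_h\big),\\
X_{l,h}&=\min\Big\{H,\ D2^{-l},\ U_{l,h}+\big[\widehat\PP_hx_{l,h+1}-u_{l,h}\big]_+\Big\}.
\end{aligned}
\end{equation}
For each $s$, apply Lemma~\ref{lm:stage} to $M_h(s,\cdot,\cdot)$ and the matrices $X_{l,h}(s,\cdot,\cdot)$. Set $V_h(s)=v$ and $x_{l,h}(s)=x_l$. These functions take values in $[0,2H]$. With $x_{l,1}(\rho)=\E_{s\sim\rho}\,x_{l,1}(s)$, define the certificate, the target level and the cap by
\begin{equation}\label{eq:cert}
w=\sum_lx_{l,1}(\rho),\qquad l^\star\in\arg\max_l\,x_{l,1}(\rho),\qquad R=\frac{2H\Gamma D2^{-l^\star}}{w}.
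\end{equation}
Here $R=\infty$ if $w=0$. We always have $R\ge1$, since $w\le L\gamma D2^{-l^\star}$.

\paragraph{The likelihood-ratio budget.}
The exploring pair $(\tmu,\tnu)$ starts with $z_1=1$. At step $h$, both players call Lemma~\ref{lm:stage} at state $s_h$, with level $l^\star$ and
\begin{equation}\label{eq:k}
k_h=\lfloor R/z_h\rfloor\qquad(k_h=\infty\text{ if }z_h=0\text{ or }R=\infty).
\end{equation}
They obtain $\pi$ with marginals $\mu$ and $\nu$. They draw $i_h\sim\mu$ and $j_h\sim\nu$ \emph{independently}, and then update
\begin{equation}\label{eq:z}
z_{h+1}=z_h\,\frac{\pi(i_h,j_h)}{\mu_{i_h}\nu_{j_h}},
\end{equation}
with $z_{h+1}=0$ if the denominator vanishes. Thus $z_h$ is a function of the public history, whatever the other player does.

Two facts explain the construction. First, $z_h\le R$ always holds. Independent play therefore reaches any event with at least $1/R$ times its probability under correlated play. Second, step $h$ is inexact by an amount proportional to $z_h$, and $z_h$ is a supermartingale under every unilateral deviation. A deviating player therefore cannot steer the episode toward the histories where the opponent plays inexactly.

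\paragraph{Estimation.}
Given features $\phi_h(s,i,j,s')\in\R^d$, let $\psi_h[F](s,i,j)=\sum_{s'}\phi_h(s,i,j,s')F(s')$. For each $h$ we keep $L+1$ separate ridge regressions, one for each target $F\in\{V_{h+1},x_{0,h+1},\dots,x_{L-1,h+1}\}$. After an episode, each regression receives the sample
\begin{equation}\label{eq:sample}
\left(\frac{\psi_h[F](s_h,i_h,j_h)}{2H},\ \frac{F(s_{h+1})}{2H}\right),
\end{equation}
where $F$ is the version of its target computed before that episode. Let $\widehat\theta$ and $\Lambda$ be its current estimate and Gram matrix, with ridge parameter $1$. For the current target $F$, we use the estimate $\widehat\PP_hF=\psi_h[F]^\top\widehat\theta$ and the width $\kappa\|\psi_h[F]\|_{\Lambda^{-1}}$.

\begin{algorithm}[ht]
\caption{\name{} for Markov games}\label{alg:markov}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of episodes $T$, confidence radius $\kappa$.
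\FOR{$t=1,\dots,T$}
\STATE For $h=H,\dots,1$, form \eqref{eq:backup} and compute $V_h$ and $(x_{l,h})_l$ by Lemma~\ref{lm:stage}.
\STATE Let $w_t$ be given by \eqref{eq:cert}, and let $(\tmu_t,\tnu_t)$ be the pair defined by \eqref{eq:k} and \eqref{eq:z}.
\STATE Execute the pair $(\mu_t,\nu_t)$ of \eqref{eq:mix} for one episode.
\STATE Add the samples \eqref{eq:sample} to the regressions.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With a fixed tie-breaking rule, every computation in Algorithm~\ref{alg:markov} is a deterministic function of public data. Each player can therefore run it alone.

\subsection{Theoretical guarantee}

\begin{asmp}[Linear mixture model]\label{asmp:markov}
For each $h$ we have $\PP_h(s'|s,i,j)=\phi_h(s,i,j,s')^\top\theta_h^\star$, where $\phi_h$ is known and $\|\theta^\star_h\|_2\le\sqrt d$. Moreover, $\|\psi_h[F](s,i,j)\|_2\le\sqrt d$ for all $F:\gS\to[0,1]$ and all $(s,i,j)$.
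\end{asmp}

The last condition holds in the model of \citet{yang2025}, where each coordinate of $\phi_h$ is a transition kernel. Tabular games satisfy the assumption with $d=|\gS|^2mn$.

\begin{thm}\label{thm:markov}
Let Assumption~\ref{asmp:markov} hold, let $\delta\in(0,1)$, and set $\kappa=\sqrt d+\sqrt{d\log(1+T)+2\log(2H(L+1)/\delta)}$. With probability at least $1-\delta$, Algorithm~\ref{alg:markov} satisfies
\[
\forall t\in[T]:\qquad \gap(\mu_t,\nu_t)=O\!\left(\frac{dH^3\log^{7/2}(2HT/\delta)}{\sqrt t}\right).
\]
The algorithm uses $\mathrm{poly}(|\gS|,m,n,d,H,T)$ arithmetic operations.
\end{thm}

The proof is in Appendix~\ref{app:markov}. After $\tO(d^2H^6/\varepsilon^2)$ episodes, every executed pair is an $\varepsilon$-Nash equilibrium. The cumulative gap of the executed pairs is $\tO(dH^3\sqrt T)$. By the $\Omega(d\sqrt{H^3T})$ lower bound of \citet{chen2022}, the dependence on $d$ and $t$ is optimal up to logarithms.

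\section{Conclusion}\label{sec:conclusion}

In zero-sum games with linear function approximation, exploration does not need policies that go unscored. Independent players can stay within $\tO(t^{-1/2})$ of equilibrium in every round, while solving only zero-sum matrix games.

We leave three questions open. Can the factor $H^3$ be reduced to $H^{3/2}$? Is memory within the episode necessary for polynomial running time? Can a value incentive in the style of \vmg{} replace the confidence widths?

\appendix

\section{Proofs of Main Theorems}\label{app:proofs}

We write $\E_\tau$ for expectation given the data before round $\tau$, and $\bar w_t=w_{t^\circ}=\min_{\tau\le t}w_\tau$. The sequence $\bar w_t$ is nonincreasing, and $\eta_tw_t=\bar w_t$.

\subsection{Auxiliary lemmas}

\begin{lm}[Theorem 2 and Lemma 11 of \citet{abbasi2011}]\label{lm:ridge}
Let $y_\tau=\psi_\tau^\top\theta+\xi_\tau$ for $\tau\in[T]$, where $\psi_\tau,\theta\in\R^d$ have norm at most $\sqrt d$. Suppose $\xi_\tau$ has mean zero and is $1$-sub-Gaussian given the past and $\psi_\tau$. Let $\Lambda_t=I+\sum_{\tau<t}\psi_\tau\psi_\tau^\top$ and $\widehat\theta_t=\Lambda_t^{-1}\sum_{\tau<t}\psi_\tau y_\tau$. With probability at least $1-\delta$,
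\[
\forall t\in[T]:\qquad\|\widehat\theta_t-\theta\|_{\Lambda_t}\le\sqrt d+\sqrt{d\log(1+T)+2\log(1/\delta)}.
\]
Moreover, $\sum_{t\le T}\min\{1,\|\psi_t\|^2_{\Lambda_t^{-1}}\}\le2d\log(1+T)$ always holds.
\end{lm}

\begin{lm}\label{lm:conc}
Let $Y_\tau\in[0,b]$ be an adapted sequence. With probability at least $1-\delta$, for all $t$,
\[
\sum_{\tau\le t}\E_\tau Y_\tau\le2\sum_{\tau\le t}Y_\tau+2b\log(1/\delta).
\]
\end{lm}
\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E_\tau e^{-Y_\tau/b}\le e^{-\E_\tau Y_\tau/(2b)}$. Hence $\exp\big(\sum_{\tau\le t}(\E_\tau Y_\tau/2-Y_\tau)/b\big)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality.
\end{proof}

\begin{lm}[Selection with few intervals]\label{lm:select}
Let $N$ be a power of two, let $1\le k<N$ be an integer, and let $g_1,\dots,g_N\in\R^3$ have mean $\bar g$. In $\mathrm{poly}(N)$ operations one can find $\lambda\in[0,1]^N$ such that:
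\begin{itemize}
\item $\sum_p\lambda_p=k$ and $\sum_p\lambda_pg_p=k\bar g$;
\item at most four coordinates of $\lambda$ lie in $(0,1)$;
\item $\{p:\lambda_p=1\}$ is a disjoint union of at most $8\log_2N$ intervals.
\end{itemize}
\end{lm}
\begin{proof}
We maintain the four linear equations and a partition of $[N]$ into intervals on which $\lambda$ is constant. Call an interval \emph{active} if its value lies in $(0,1)$. Start with the single interval $[N]$ and $\lambda\equiv k/N$.

A round begins with at most four active intervals and halves each of them. While more than four are active, some nonzero change of their values preserves the four equations. Move in that direction until one value reaches $0$ or $1$. Inactive intervals are never changed again, and each round creates at most eight of them. After $\log_2N$ rounds the active intervals are singletons.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

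\paragraph{Step 1: the gap is at most $2\bar w_t$.}
By Lemma~\ref{lm:ridge} and the Cauchy--Schwarz inequality, with probability at least $1-\delta/2$ we have $|\phi^\top\omega_t-A|\le u_t$ entrywise for all $t$. Since $A$ has entries in $[0,1]$, this gives $M_t\le A\le M_t+W_t$. The function $f^{\mu,\nu}$ is monotone in the matrix, so Lemma~\ref{lm:ledger} yields $\gap(\tmu_t,\tnu_t)\le w_t$ for all $t$. By convexity,
\[
\gap(\mu_t,\nu_t)\le\eta_tw_t+(1-\eta_t)\bar w_t\le2\bar w_t .
\]

\paragraph{Step 2: bounding $\bar w_t$.}
Let $Y_\tau=W_\tau(i_\tau,j_\tau)^2\in[0,1]$. We have $\mu_\tau\nu_\tau^\top\ge\eta_\tau^2\,\tmu_\tau\tnu_\tau^\top$ entrywise, so Lemma~\ref{lm:ledger} gives
\[
\bar w_\tau^2=\eta_\tau^2w_\tau^2\le9B\,\E_\tau Y_\tau+9B^2/T^2 .
\]
By Lemma~\ref{lm:ridge}, $\sum_\tau Y_\tau\le8\kappa^2d\log(1+T)$. By Lemma~\ref{lm:conc}, with probability at least $1-\delta/2$, for all $t\in[T]$,
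\[
t\,\bar w_t^2\le\sum_{\tau\le t}\bar w_\tau^2\le9B\big(16\kappa^2d\log(1+T)+2\log(2/\delta)\big)+9B^2=O\big(d^2\log^3(2T/\delta)\big).
\]
Together with Step 1, this proves the bound. The operation count follows from \eqref{eq:ledger}. \qed

\subsubsection{Proof of Lemma~\ref{lm:ledger}}

Unrolling \eqref{eq:ledger} gives
\begin{equation}\label{eq:unroll}
y^q_{ij}=\sum_{p<q}W_{ij}(1-W_{ij})^{q-1-p}\,\nu^p_j .
\end{equation}
Let $Z^q_i=\sum_jy^q_{ij}$. For $x\in[0,1]$ and integers $a\ge0$, we have $x(1-x)^a\le1/(a+1)$. Hence, for $q\le T+1$,
\begin{equation}\label{eq:backlog}
0\le Z^q_i\le\sum_{p<q}\frac1{q-p}\le B-1 .
\end{equation}
Summing the update of $y$ over $j$ gives the identity
\begin{equation}\label{eq:tele}
W\nu^q-c^q=Z^{q+1}-Z^q .
\end{equation}
Let $C=\sum_{q\le k}\langle\mu^q,c^q\rangle$. Each term is at most $B$, because $c^q\le Z^q$. The stopping rule therefore gives $C\le2B$.

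\paragraph{The certificate.}
Fix $\mu\in\Delta^m$. Then
\begin{align*}
k\,f^{\mu,\tnu}(M+W)&\le\sum_{q\le k}f^{\mu,\nu^q}(M+W)
=\sum_{q\le k}f^{\mu,\nu^q}(M+c^q\one^\top)+\langle\mu,Z^{k+1}\rangle\\
&\le\sum_{q\le k}\Big(f^{\mu^q,\star}(M)+\langle\mu^q,c^q\rangle+\frac1T\Big)+B-1
\ \le\ k\,f^{\tmu,\star}(M)+C+B .
\end{align*}
The first line uses convexity in $\nu$ and \eqref{eq:tele}. The second uses the saddle-point property, \eqref{eq:backlog} and the concavity of $\mu\mapsto f^{\mu,\star}(M)$. Since $C+B\le3B$, the first claim follows.

\paragraph{The information.}
By \eqref{eq:unroll}, $y^q_{ij}\le kW_{ij}\tnu_j$ for $q\le k$. Thus $C\le k^2\sum_{i,j}\tmu_i\tnu_jW_{ij}^2$. If $C\ge B$, then $w^2=9B^2/k^2\le9BC/k^2$. Otherwise $k=T$ and $w^2=9B^2/T^2$. The second claim holds in both cases. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

The next lemma is the counterpart of Lemma~\ref{lm:ledger}. It is deterministic, and it uses no property of the estimates other than \eqref{eq:valid}.

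\begin{lm}[Self-certifying policies]\label{lm:plan}
If \eqref{eq:valid} holds, then the pair defined by \eqref{eq:k} and \eqref{eq:z} satisfies
\[
\gap(\tmu,\tnu)\le3w+\frac{8LH^3}{T}
\qquad\text{and}\qquad
w^2\le36H^2L\Gamma\ \E_{\tmu,\tnu}\Big[\sum_{h=1}^HU_h(s_h,i_h,j_h)^2\Big],
\]
where the expectation is taken in the true game.
\end{lm}

\paragraph{Step 1: validity.}
The targets of an episode are fixed before it starts and take values in $[0,2H]$. In each sample \eqref{eq:sample}, the feature therefore has norm at most $\sqrt d$ and the response lies in $[0,1]$. The conditional mean of the response is the inner product of the feature with $\theta_h^\star$. Apply Lemma~\ref{lm:ridge} to each of the $H(L+1)$ regressions. With probability at least $1-\delta/2$, \eqref{eq:valid} holds in all episodes. We work on this event.

\paragraph{Step 2: the gap.}
By convexity and Lemma~\ref{lm:plan},
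\begin{equation}\label{eq:gap-mg}
\gap(\mu_t,\nu_t)\le3\eta_tw_t+3(1-\eta_t)\bar w_t+\frac{8LH^3}{T}\le6\bar w_t+\frac{8LH^3}{T}.
\end{equation}

\paragraph{Step 3: bounding $\bar w_t$.}
Let $Y_\tau\in[0,H^3]$ be the sum $\sum_hU_h(s_h,i_h,j_h)^2$, formed with the widths and the trajectory of episode $\tau$. With probability $\eta_\tau^2$, both coins select the new pair. Lemma~\ref{lm:plan} thus gives
\[
\bar w_\tau^2=\eta_\tau^2w_\tau^2\le36H^2L\Gamma\,\E_\tau Y_\tau .
\]
At a visited triple, each width equals $2H\kappa\|\psi\|_{\Lambda^{-1}}$, where $\psi$ is the feature added to the corresponding regression. By the Cauchy--Schwarz inequality and $\kappa\ge1$,
\[
U_h(s_h,i_h,j_h)^2\le16(L+1)H^2\kappa^2\sum\min\{1,\|\psi\|_{\Lambda^{-1}}^2\},
\]
where the sum runs over the $L+1$ regressions of step $h$. Lemma~\ref{lm:ridge} now gives
\[
\sum_{\tau\le T}Y_\tau\le32(L+1)^2H^3\kappa^2d\log(1+T).
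\]
By Lemma~\ref{lm:conc}, outside a further event of probability $\delta/2$, for all $t\in[T]$,
\[
t\,\bar w_t^2\le36H^2L\Gamma\Big(64(L+1)^2H^3\kappa^2d\log(1+T)+2H^3\log\frac2\delta\Big)
=O\big(d^2H^6\log^7(2HT/\delta)\big).
\]
Substituting into \eqref{eq:gap-mg} proves the bound.

\paragraph{Step 4: computation.}
An episode solves $H|\gS|2^L\le4H|\gS|T$ zero-sum matrix games. As the proof of Lemma~\ref{lm:stage} shows, their entries lie in $[0,H+2D]\subset[0,3D]$. The required accuracy is $D2^{-L}\ge D/(4T)$. Multiplicative weights attains it in $O(T^2\log(2mn))$ iterations \citep{freund1999}. The remaining work consists of the regressions, the backups \eqref{eq:backup} and the construction of $\pi$ at the visited states. All of these take polynomially many operations. \qed

\subsubsection{Proof of Lemma~\ref{lm:stage}}

Let $\zeta=D2^{-L}$ and let $v_0$ be the value of the zero-sum game $M$. The number $v_0$ cancels from every quantity that the procedure needs.

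\paragraph{Step 1: the iteration.}
For each level $l$, split $[2^L]$ into $N_l=2^{L-l}$ consecutive \emph{blocks} of length $2^l$. Let $p_l(q)$ be the index of the block containing $q$. Let $\mu_{l,p}$ and $\nu_{l,p}$ be the averages over block $p$ of the iterates defined next, and put $\nu_{l,0}=0$. For $q=1,\dots,2^L$, let
\[
c^q=\sum_lX_l\,\nu_{l,\,p_l(q)-1},\qquad(\mu^q,\nu^q)=\text{a $\zeta$-saddle point of }M+c^q\one^\top .
\]
The offset $c^q$ depends only on earlier iterates, and $0\le c^q\le2D$. Define
\[
e^+_q=\max_i\,(M\nu^q+c^q)_i-v_0,\qquad e^-_q=v_0-\min_j\,((\mu^q)^\top M)_j .
\]
Both numbers are nonnegative by the minimax theorem. The saddle-point property reads
\begin{equation}\label{eq:saddle}
e_q^++e_q^-\le\langle\mu^q,c^q\rangle+\zeta .
\end{equation}
Let $\bar e^\pm$ be the means of $e^\pm_q$ over all $q$, and let $I=\bar e^++\bar e^-$. Set $v=v_0-\bar e^-$. This is the mean of $\min_j((\mu^q)^\top M)_j$, so $v\in[0,H]$. Note that $v_0+\bar e^+=v+I$.

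\paragraph{Step 2: the offsets telescope on every interval.}
We claim that, for every interval $J\subset[2^L]$ and every row $i$,
\begin{equation}\label{eq:interval}
\sum_{q\in J}\big((M+X)\nu^q\big)_i\le\sum_{q\in J}(v_0+e^+_q)+3LD .
\end{equation}
Fix a level $l$, and suppose its blocks $p$ and $p+1$ both lie in $J$. The sum of $X_l\nu^q$ over block $p$ is $2^lX_l\nu_{l,p}$. This equals the sum of the level-$l$ terms of $c^q$ over block $p+1$. At most $3\cdot2^l$ indices of $J$ are not matched in this way: those in the two partial blocks and in the last full block. Each contributes at most $D2^{-l}$ to a row, and the unused terms of $c^q$ are nonnegative. Summing over levels gives $\sum_{q\in J}(X\nu^q-c^q)_i\le3LD$, which implies \eqref{eq:interval}.

\paragraph{Step 3: defining $x_l$.}
For $p\in[N_l]$, \emph{link $p$} of level $l$ is the pair $(\mu_{l,p+1},\nu_{l,p})$, where $p+1$ is read as $1$ when $p=N_l$. Let $e^+_{l,p}$ be the mean of $e^+_q$ over block $p$, and let $e^-_{l,p}$ be the mean of $e^-_q$ over block $p+1$. Their means over $p$ are $\bar e^+$ and $\bar e^-$. Call the link \emph{light} if
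\[
e^+_{l,p}+e^-_{l,p}\le(H+1)L\,D2^{-l}.
\]
Let $\chi_{l,p}=\mu_{l,p+1}^\top X_l\nu_{l,p}$ for light links, and $\chi_{l,p}=0$ otherwise. Let $\bar\chi_l$ be the mean of $\chi_{l,p}$ over $p$, and set $x_l=\gamma\bar\chi_l$. Then $x_l\in[0,\gamma\|X_l\|_\infty]$.

Since $X_l\le D2^{-l}$, every link, light or not, satisfies
\[
\mu_{l,p+1}^\top X_l\nu_{l,p}\le\chi_{l,p}+\frac{e^+_{l,p}+e^-_{l,p}}{(H+1)L}.
\]
Averaging \eqref{eq:saddle} over $q$ therefore gives
\[
I\le\zeta+\sum_l\frac1{N_l}\sum_{p<N_l}\mu_{l,p+1}^\top X_l\nu_{l,p}\le\zeta+\sum_l\bar\chi_l+\frac{I}{H+1}.
\]
Rearranging, and using $\gamma\le2$,
\begin{equation}\label{eq:I}
I\le\sum_lx_l+2\zeta .
\end{equation}

\paragraph{Step 4: two simple cases.}
Fix $l$ and $k$. Suppose $\pi$ is the uniform mixture of $K$ product distributions, with repetitions allowed. The product of its marginals is an average of $K^2$ products that include these $K$. Hence
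\begin{equation}\label{eq:diag}
\pi(i,j)\le K\mu_i\nu_j .
\end{equation}
Let $\bar\mu$ and $\bar\nu$ be the means of all iterates. We have $\min_j(\bar\mu^\top M)_j\ge v$. By \eqref{eq:interval} with $J=[2^L]$ and by \eqref{eq:I},
\[
\max_i\,((M+X)\bar\nu)_i\le v+I+3L\zeta\le v+\sum_{l'}x_{l'}+5L\zeta .
\]
So every $\pi$ with marginals $(\bar\mu,\bar\nu)$ satisfies \eqref{eq:a} and \eqref{eq:b}.

If $k\ge N_l$, let $\pi$ be the uniform mixture of all links of level $l$. Its marginals are $(\bar\mu,\bar\nu)$. Property \eqref{eq:c} holds by the definition of $x_l$, and \eqref{eq:d} holds by \eqref{eq:diag}. If $k<N_l$ and level $l$ has no light link, then $x_l=0$ and $\pi=\bar\mu\bar\nu^\top$ has all four properties.

\paragraph{Step 5: the remaining case.}
Now $k<N_l$ and a light link exists. Let $p^\star$ be a light link with the largest $\chi_{l,p}$. Apply Lemma~\ref{lm:select} to $g_p=(e^+_{l,p},e^-_{l,p},\chi_{l,p})$, and let $S=\{p:\lambda_p=1\}$. The fractional coordinates of $\lambda$ sum to the integer $k-|S|\le4$. Let $\mathcal P$ be the multiset consisting of $S$ and $k-|S|$ copies of $p^\star$. Let $\pi$ be the uniform mixture of these $k$ links. Then \eqref{eq:diag} gives \eqref{eq:d}.

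Since $\chi_{l,p^\star}\ge\chi_{l,p}$ for all $p$, we have $\sum_{p\in\mathcal P}\chi_{l,p}\ge\sum_p\lambda_p\chi_{l,p}=k\bar\chi_l$. This proves \eqref{eq:c}. Since $e^\pm_{l,p}\ge0$ and $p^\star$ is light,
\begin{equation}\label{eq:selected}
\frac1k\sum_{p\in\mathcal P}e^\pm_{l,p}\le\bar e^\pm+\frac{4(H+1)L\,D2^{-l}}{k}\le\bar e^\pm+\frac{8HL\,D2^{-l}}{k}.
\end{equation}
We have $\min_j(\mu^\top M)_j\ge v_0-\frac1k\sum_{p\in\mathcal P}e^-_{l,p}$, so \eqref{eq:a} follows.

Finally, $\nu$ is the mean of $k2^l$ iterates $\nu^q$. Counted with multiplicity, they form at most $8L+4\le12L$ intervals. Apply \eqref{eq:interval} to each interval, and then \eqref{eq:selected}:
\[
\max_i\,((M+X)\nu)_i\le v_0+\bar e^++\frac{8HL\,D2^{-l}}{k}+\frac{12L\cdot3LD}{k2^l}\le v+I+\frac{\Gamma D2^{-l}}{k}.
\]
Together with \eqref{eq:I}, this proves \eqref{eq:b}. \qed

\subsubsection{Proof of Lemma~\ref{lm:plan}}

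\paragraph{Step 1: one-step inequalities.}
We show that, at every $(h,s,i,j)$,
\begin{align}
M_h&\le r_h+\PP_hV_{h+1},\label{eq:low}\\
X_{l,h}&\le U_{l,h}+\PP_hx_{l,h+1},\label{eq:pess}\\
\min\Big\{H,\ r_h+\PP_hV_{h+1}+\sum_l\PP_hx_{l,h+1}\Big\}&\le M_h+\sum_lX_{l,h}+H2^{-L}.\label{eq:up}
\end{align}
The first two follow from \eqref{eq:valid}, because $r_h$, $V_{h+1}$ and $x_{l,h+1}$ are nonnegative.

For \eqref{eq:up}, we first check that the cap $D2^{-l}$ in \eqref{eq:backup} has no effect. The third argument of that minimum is at most $H2^{-l}+\|x_{l,h+1}\|_\infty$, and $\|x_{l,h}\|_\infty\le\gamma\|X_{l,h}\|_\infty$. By backward induction, the third argument is at most
\[
H2^{-l}\sum_{a=0}^{H-h}\gamma^a\le3H^22^{-l}=D2^{-l}.
\]

If $M_h=H$ or some $X_{l,h}=H$, then \eqref{eq:up} is immediate. Otherwise $U_h<H$, since $U_h=H$ would force $X_{0,h}=H$. In this case \eqref{eq:valid} and \eqref{eq:backup} give
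\[
M_h\ge r_h+\PP_hV_{h+1}-2u_h^V,\qquad X_{l,h}\ge U_{l,h}+\PP_hx_{l,h+1}-2u_{l,h},
\]
and also $\sum_lU_{l,h}\ge U_h-H2^{-L}=2u_h^V+2\sum_lu_{l,h}-H2^{-L}$. Adding these inequalities proves \eqref{eq:up}.

\paragraph{Step 2: properties of the ratio.}
Consider any history, including one produced by a deviating player. If $0<z_h\le R<\infty$, then $k_h\ge1$, and \eqref{eq:d} gives $z_{h+1}\le k_hz_h\le R$. If $z_h=0$, then $z_{h+1}=0$. Since $z_1=1\le R$, the policies are well defined, and
\begin{equation}\label{eq:cap}
z_h\le R\qquad\text{for all }h\le H+1 .
\end{equation}
We have $\lfloor x\rfloor\ge x/2$ for $x\ge1$. By \eqref{eq:cert} and \eqref{eq:k}, the error term in \eqref{eq:a} and \eqref{eq:b} therefore satisfies
\begin{equation}\label{eq:err}
\Gamma D2^{-l^\star}/k_h\le wz_h/H .
\end{equation}
This also holds when $k_h=\infty$. Write $z_{h+1}(i,j)$ for the value of \eqref{eq:z} after the actions $(i,j)$. Since $\mu$ and $\nu$ are the marginals of $\pi$,
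\begin{equation}\label{eq:super}
\forall i:\ \ \sum_j\nu_j\,z_{h+1}(i,j)\le z_h,\qquad\quad\forall j:\ \ \sum_i\mu_i\,z_{h+1}(i,j)\le z_h .
\end{equation}
Indeed, the first sum equals $z_h$ if $\mu_i>0$ and is zero otherwise. The second is symmetric.

\paragraph{Step 3: the certificate.}
Let $\epsilon=(H+5LD)2^{-L}$, so that $\epsilon\le16LH^22^{-L}\le8LH^2/T$. For a history ending at $s_h$, let $G_h^+$ be the largest expected remaining reward that the max-player can obtain against $\tnu$. We claim that
\begin{equation}\label{eq:claim}
G_h^+\le V_h(s_h)+\sum_lx_{l,h}(s_h)+(H-h+1)\Big(\epsilon+\frac{wz_h}{H}\Big).
\end{equation}
Both sides vanish at $h=H+1$. Assume the claim at $h+1$. The expected remaining reward after the actions $(i,j)$ at step $h$, including $r_h$, is at most $H$. By the induction hypothesis and \eqref{eq:up}, it is therefore at most
\[
\Big(M_h+\sum_lX_{l,h}\Big)(s_h,i,j)+H2^{-L}+(H-h)\Big(\epsilon+\frac{w\,z_{h+1}(i,j)}{H}\Big).
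\]
Average over $j\sim\nu$, and apply \eqref{eq:b}, \eqref{eq:err} and \eqref{eq:super}. For every $i$, the result is at most the right side of \eqref{eq:claim}. This proves the claim.

Likewise, let $G_h^-$ be the smallest expected remaining reward that the min-player can force against $\tmu$. Suppose that $G^-_{h+1}\ge V_{h+1}(s_{h+1})-(H-h)wz_{h+1}/H$ for all histories. By \eqref{eq:low}, the expected remaining reward after $(i,j)$ is at least $M_h(s_h,i,j)-(H-h)w\,z_{h+1}(i,j)/H$. Averaging over $i\sim\mu$ and applying \eqref{eq:a}, \eqref{eq:err} and \eqref{eq:super} gives
\[
G_h^-\ge V_h(s_h)-(H-h+1)\frac{wz_h}{H}.
\]
Take $h=1$ in both bounds, subtract, and average over $s_1\sim\rho$. Since $z_1=1$, we obtain $\gap(\tmu,\tnu)\le3w+H\epsilon$. This is the first claim of the lemma.

\paragraph{Step 4: the information.}
We may assume $w>0$. Write $l=l^\star$, and let all expectations be under $(\tmu,\tnu)$. By \eqref{eq:d}, $\pi$ vanishes wherever $\mu_i\nu_j$ does. Given the history up to $s_h$, \eqref{eq:z} and \eqref{eq:c} therefore yield
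\[
\sum_{i,j}\mu_i\nu_j\,z_{h+1}(i,j)\,X_{l,h}(s_h,i,j)=z_h\sum_{i,j}\pi(i,j)\,X_{l,h}(s_h,i,j)\ge\frac{z_h\,x_{l,h}(s_h)}{\gamma}.
\]
The ratio $z_{h+1}$ is determined before $s_{h+1}$ is drawn. Hence \eqref{eq:pess} and \eqref{eq:cap} give
\[
\E\big[z_h\,x_{l,h}(s_h)\big]\le\gamma R\,\E\big[U_{l,h}(s_h,i_h,j_h)\big]+\gamma\,\E\big[z_{h+1}\,x_{l,h+1}(s_{h+1})\big].
\]
Unroll this recursion, using $\gamma^H\le3$ and $U_{l,h}\le2^{l+1}U_h^2/H$. By the choices in \eqref{eq:cert},
\[
\frac wL\le x_{l,1}(\rho)\le3\cdot\frac{6H^3\Gamma2^{-l}}{w}\cdot\frac{2^{l+1}}{H}\ \E\sum_hU_h(s_h,i_h,j_h)^2
=\frac{36H^2\Gamma}{w}\ \E\sum_hU_h(s_h,i_h,j_h)^2 .
\]
Multiplying by $wL$ proves the second claim. \qed

\end{document}
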